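# Where Exponential Convergence Rates in Classification Break Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary classifier obtained from $n$ observations by minimizing an empirical risk with penalty $\lambda\|f\|^2$ over a Hilbert space $\mathcal H$ of Lipschitz functions. The loss is smooth and decreasing, with positive second derivative. Suppose that the minimizer of the true risk belongs to $\mathcal H$, that the regression function is bounded away from zero, and that small balls of radius $t$ have probability at least of order $t^d$. Put $m=n\lambda^{d/(d+2)}$. For $\log n\ll m\ll n$, we show that the expected excess risk, in the worst case over $\mathcal H$, is $\exp\{-\Theta(m)\}$ if $m\gg n^{1/3}$ and $\Theta(m^{-2})$ if $m\ll n^{1/3}$. We also locate this jump, up to constants, under a uniform entropy condition with any exponent $\rho\in(0,2)$, $\rho\ne1$. Under these assumptions, this gives the exact lower end of the range of $\lambda$ in a theorem of Koltchinskii and Beznosova. Up to logarithmic factors, the jump occurs for one fixed, specially constructed kernel, with uniformly distributed instances and labels independent of them.

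## 1 Introduction

Let $S$ be a separable metric space and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $S\times\{-1,1\}$ with law $P$. Write $\Pi$ for the law of $X$, $S_0$ for its support, and $\eta(x):=\mathbb E(Y|X=x)$. Let $\mathcal H$ be a Hilbert space of functions on $S$ in which

$$|f(x)|\le\|f\|,\qquad |f(x)-f(y)|\le\|f\|\,\mathrm{dist}(x,y).\tag{1}$$

For a convex loss $\ell$ and $\lambda>0$, define

$$\hat f_n:=\operatorname*{argmin}_{f\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2\Big].\tag{2}$$

We study $\mathcal E_n(\lambda)$, the expected difference between the misclassification probability of $\mathrm{sign}(\hat f_n)$ and the Bayes risk.

Koltchinskii and Beznosova [8] considered the logit loss, with $|\eta|$ bounded away from $0$ and the minimizer of the true risk in $\mathcal H$. They assumed lower bounds on the mass of balls, and that the unit ball of $\mathcal H$ has uniform entropy exponent $\rho<2$. Their theorem gives $\mathcal E_n(\lambda)\le e^{-cn\lambda}$ for $\lambda\in[\lambda^-,\lambda^+]$, where $\lambda^+$ is a constant and $\lambda^-\asymp n^{-2/(2+\rho)}$. Since $\lambda^+$ depends on the unknown $P$, one usually lets $\lambda$ tend to $0$. We ask how fast it may do so, what the correct exponent is, and what happens when $\lambda$ is too small.

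Our conditions on $P$ are the following.

(a) $|\eta|\ge\delta>0$ $\Pi$-a.e.

(b) $\Pi(B(x,t))\ge c_0t^d$ for all $x\in S_0$ and $0<t\le1$.

Condition (b), with $c_0,d>0$, is the example of a mass condition given in [8], although the theorem there uses only one radius. Under (b), the relevant parameter is

$$m:=n\lambda^{d/(d+2)},$$

which plays the role of the number of observations in a ball of radius $\lambda^{1/(d+2)}$. We show that the exponent $n\lambda$ can be replaced by the larger number $m$, and that $\lambda^-$ can be lowered by a power of $n$. We also show that neither improvement can be taken further.

One might expect a bound $e^{-cm}$ to persist until $m$ is of order $\log n$, and for the square loss it does. For every loss in our class it fails abruptly while $m$ is still a power of $n$. Without an entropy condition, dividing $\lambda$ by a constant changes the worst case risk from $\exp\{-\Theta(n^{1/3})\}$ to $\Theta(n^{-2/3})$.

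Exponential rates were first found for plug-in rules by Audibert and Tsybakov [1]. Later results for kernel methods include those of Pillaud-Vivien, Rudi and Bach [13], Nitanda and Suzuki [12] and Vigogna et al. [15], which rest on concentration in the norm of $\mathcal H$. Cabannes and Vigogna [4] treat the hinge loss by combining a Lipschitz bound with a mass condition, as we do in Lemma 1. Sharp bounds on the logistic risk are due to Bach [2] and Marteau-Ferey et al. [10]. The general form of the bound in [10] requires $n\lambda$ to exceed the effective dimension, which leads to $\lambda^-$ again. Our upper bounds go further because only the remainder of a linear expansion, and not the whole error, has to be small in a Hilbert norm.

The obstruction is an incidental parameter bias of the kind discovered by Neyman and Scott [11]. The exponent $1/3$ also has a precedent, in robust regression. Huber [7, Chapter 7] pointed out that a normalized sum of $p$ location estimates, each based on $n/p$ observations, can have a bias of order $p^{3/2}/n$. Portnoy [14] and Mammen [9] derived expansions of M-estimators when, up to logarithms, $p^{3/2}/n\to0$ or the largest leverage is $o(n^{-1/3})$. Our examples borrow Huber's idea of adding up many small biases. The new points are the matching bounds on the classification risk on both sides of the threshold, the dependence of the threshold on the entropy, and the fact that no loss in our class avoids the jump.

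## 2 Main Results

Throughout, $\ell:\mathbb R\to[0,\infty)$ is of class $C^4$, with $\ell'<0$ and $\ell''>0$. No growth condition is needed. Set

$$\omega(t):=-\frac{\ell'(t)+\ell'(-t)}2,\qquad \Psi(t):=\frac{\ell'(-t)-\ell'(t)}{\ell'(-t)+\ell'(t)},$$

so that

$$y\ell'(yt)=\omega(t)(\Psi(t)-y),\qquad y=\pm1 .\tag{3}$$

The function $\Psi$ is odd, has positive derivative and maps $\mathbb R$ onto $(-1,1)$. The true risk is minimized by $f_*:=\Psi^{-1}(\eta)$, and we assume that

(c) $f_*\in\mathcal H$ and $\|f_*\|\le U$.

Being bounded and strictly increasing, $\Psi$ cannot be convex on $(0,\infty)$. Fix $b>0$ with $\Psi''(b)<0$. For the logit loss $\Psi(t)=\tanh(t/2)$, for the exponential loss $\Psi(t)=\tanh t$, and in both cases any $b>0$ will do.

The entropy condition of [8] concerns the covering numbers of the unit ball $B_{\mathcal H}$. For some $A>0$ and $\rho\in(0,2)$, and for all probability measures $Q$ on $S$,

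$$\log N(B_{\mathcal H};L_2(Q);t)\le(A/t)^\rho,\qquad t>0.\tag{4}$$

For us this condition is optional. Let $\rho_0:=2d/(d+2)$ and

$$\gamma:=\begin{cases}d&\text{if (4) is not assumed, or if }\rho\ge\rho_0,\\ 2\rho/(2-\rho)&\text{if }\rho<\rho_0\text{ and }\rho<1,\\ (d+2)\rho-d&\text{if }1<\rho<\rho_0.\end{cases}$$

Thus $0<\gamma\le d$. The borderline case $\rho=1<\rho_0$ is excluded from all statements. Define

$$m_n:=n^{\gamma/(2d+\gamma)},\qquad \Delta:=n^{-2}\lambda^{-(d+\gamma)/(d+2)}=\frac mn\Big(\frac{m_n}m\Big)^{2+\gamma/d}.$$

If $\gamma=d$, then $m_n=n^{1/3}$ and $\Delta=m^{-2}$. We work with $n\ge2$ in the range

$$K\log n\le m\le n/K.\tag{5}$$

**Theorem 1.** *Assume (1) and (a)–(c), and also (4) if $\gamma<d$. There is a constant $K$, depending only on $\ell,d,c_0,\delta,U$ (and on $A,\rho$ if $\gamma<d$), such that in the range (5)*

$$\mathcal E_n(\lambda)\le K\Delta,\qquad\text{and}\qquad \mathcal E_n(\lambda)\le e^{-m/K}\quad\text{if }m\ge Km_n .$$

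For the lower bounds, $d$ is an integer and $S=[0,1]^d$ with the Euclidean distance. Let $P_b$ be the distribution under which $X$ is uniform and $Y$ is independent of $X$, with $\mathbb EY=\Psi(b)$. Then $f_*\equiv b$, and (a) and (b) hold. Call $\mathcal H$ *admissible* if it is dense in $C(S)$, satisfies (1) and (4), and contains $f_*$ with $\|f_*\|\le2b$.

**Theorem 2.** *Let $P=P_b$. There are constants $A,K$, depending only on $\ell,b,d,\rho$, with the following properties. For all $n,\lambda$ in the range (5), some admissible space has*

$$\mathcal E_n(\lambda)\ge e^{-Km}.$$

*If also $m\le m_n/K$, then some admissible space has*

$$\mathcal E_n(\lambda)\ge\Delta/K.$$

These spaces depend on $n$ and $\lambda$. At the price of logarithmic factors, one space suffices for the second bound.

**Theorem 3.** *Let $P=P_b$. There are an admissible space (for some $A$) and $c>0$ such that, for all large $n$,*

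$$\mathcal E_n(\lambda)\ge\frac{c\,\Delta}{(\log n)^{3d}}\qquad\text{whenever}\qquad(\log n)^{2d}\le m\le\frac{m_n}{(\log n)^{2d}}.$$

The equation $m=m_n$ gives the exact replacement for $\lambda^-$, namely

$$\lambda_*=n^{-2(d+2)/(2d+\gamma)}.$$

Since $\gamma<4+(d+2)\rho$, it is always smaller than $\lambda^-$ by a power of $n$.

**Example.** Take $d=2$, $\rho=1$ and the logit loss. The bound of [8] is $e^{-cn\lambda}$ for $\lambda\gtrsim n^{-2/3}$. In the range (5), the true worst case risk is $\exp\{-\Theta(n\sqrt\lambda)\}$ above a large multiple of $n^{-4/3}$. Below a small multiple of $n^{-4/3}$, it is $\Theta(n^{-2}\lambda^{-1})$.

Theorems 2 and 3 describe what the hypotheses allow. We do not claim that the jump occurs for the usual Sobolev norms or for the Gaussian kernel.

## 3 Proofs

The letters $c,C$ denote positive constants independent of $n$ and $\lambda$. Put

$$r:=\lambda^{1/(d+2)},\qquad\Lambda:=2n\lambda=2mr^2,\qquad D_i(t):=Y_i\ell'(Y_it).$$

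Then $m=nr^d$ and $n\Delta=r^{-\gamma}/m$.

**Proof of Theorem 1.** For $\Pi$-a.e. $x$, the classifier can differ from the Bayes rule at $x$ only if $|\hat f_n(x)-f_*(x)|\ge\Psi^{-1}(\delta)$. It therefore suffices to show that, for each $\tau\in(0,1]$ and a suitable $K$, in the range (5),

$$\mathbb P\{|\hat f_n(x)-f_*(x)|\ge\tau\}\le e^{-m/K}\qquad(x\in S_0,\ m\ge Km_n),\tag{6}$$

$$\mathbb P\{|\hat f_n(X)-f_*(X)|\ge\tau\}\le K\Delta .\tag{7}$$

Partition $S_0$ into the Voronoi cells of a maximal $r$-separated set. Each cell has diameter at most $2r$ and mass at least $c_0(r/2)^d$, so there are at most $Cn$ cells. Let $E$ be the event that each cell contains at least $c_1m$ of the points $X_i$, where $c_1:=c_02^{-d-1}$. By Chernoff's bound and (5), $\mathbb P(E^c)\le e^{-cm}$. Until further notice we condition on a design $X_1,\dots,X_n$ in $E$.

Write $\theta(u):=u^2\wedge|u|$.

**Lemma 1.** *Let $x\in S_0$, and let $J$ be a set of at least $c_1m/4$ indices $j$ with $X_j$ in the cell of $x$. Then, for all $f\in\mathcal H$,*

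$$\sum_{j\in J}\theta(f(X_j))+\Lambda\|f\|^2\ge c\,m\,\theta(f(x)).$$

*The same holds with $u^2$ in place of $\theta(u)$.*

*Proof.* If $2r\|f\|\le|f(x)|/2$, then $|f(X_j)|\ge|f(x)|/2$ for all $j\in J$. Otherwise $\Lambda\|f\|^2\ge mf(x)^2/8$. ∎

Let $\kappa:=\min_{|t|\le U+2}\ell''(t)$. Since $D_i'(t)=\ell''(Y_it)>0$,

$$(D_i(t+u)-D_i(t))\,u\ge\kappa\,\theta(u)\qquad(|t|\le U+1,\ u\in\mathbb R).\tag{8}$$

Let $\bar f$ minimize the conditional expectation of the functional in (2). Each conditional expected loss is minimal at $f_*(X_i)$. Comparing $\bar f$ with $f_*$ therefore gives first $\|\bar f\|\le U$, and then $\kappa\sum_i(\bar f-f_*)^2(X_i)\le\Lambda U^2$. By Lemma 1,

$$\sup_{S_0}|\bar f-f_*|\le Cr.\tag{9}$$

The right hand side is as small as we wish when $K$ in (5) is large.

We next linearize around $\bar f$. Let $\xi_i:=Y_i-\eta(X_i)$, and let $\omega_i,\omega_i'$ be the values of $\omega,\omega'$ at $\bar f(X_i)$. Let $\bar D_i$ and $w_i\in[\kappa,C]$ be the conditional means of $D_i(\bar f(X_i))$ and $D_i'(\bar f(X_i))$. By (3),

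$$D_i(\bar f(X_i)+u)=\bar D_i-\omega_i\xi_i+(w_i-\omega_i'\xi_i)u+O(u^2),\qquad|u|\le1.\tag{10}$$

Let $\Phi_x\in\mathcal H$ represent evaluation at $x$, write $\Phi_i:=\Phi_{X_i}$, and define

$$T:=\sum_iw_i\,\Phi_i\otimes\Phi_i+\Lambda\,\mathrm{Id},\qquad\|f\|_T^2:=\langle Tf,f\rangle,\qquad G(x,y):=\langle\Phi_x,T^{-1}\Phi_y\rangle .$$

We have $G(x,x)=\sup_f f(x)^2/\|f\|_T^2$ and $\sum_i\Phi_i\otimes\Phi_i\le T/\kappa$. Together with Lemma 1, this gives, for $x\in S_0$ and $G_{ij}:=G(X_i,X_j)$,

$$G(x,x)\le\frac Cm,\qquad\sum_iG(x,X_i)^2\le\frac{G(x,x)}\kappa,\qquad\|(G_{ij})\|_{\rm op}\le\frac1\kappa.\tag{11}$$

The entropy condition enters only through the following estimate.

**Lemma 2.** $V:=\sum_iG_{ii}^2\le Cn\Delta$.

*Proof.* If $\gamma=d$, this follows from (11). Otherwise let $I$ be a set of $k$ indices and $Q$ the empirical measure of $(X_i)_{i\in I}$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $k^{-1}\sum_{I}\Phi_i\otimes\Phi_i$.

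As a subset of $L_2(Q)$, the set $B_{\mathcal H}$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering this ball at radius $\sqrt{\mu_j}/3$ takes at least $3^j$ balls, so (4) gives $\mu_j\le9A^2j^{-2/\rho}$. Hence

$$\sum_{i\in I}G_{ii}\le\sum_j\Big(\frac1\kappa\wedge\frac{k\mu_j}\Lambda\Big)\le C\Big(\frac k\Lambda\Big)^{\rho/2}.$$

The $k$-th largest $G_{ii}$ is thus at most $Ck^{\rho/2-1}\Lambda^{-\rho/2}$.

If $\rho>1$, summing the squares gives $V\le Cn^{\rho-1}\Lambda^{-\rho}\le Cr^{-\gamma}/m$. If $\rho<1$, use the bound $C/m$ instead for $k\le k_*:=mr^{-\gamma}$. This gives

$$V\le Ck_*/m^2+C\Lambda^{-\rho}k_*^{\rho-1}\le Cr^{-\gamma}/m.\qquad∎$$

Define

$$g:=T^{-1}\sum_i\omega_i\xi_i\Phi_i,\qquad g_i^\circ:=\sum_{j\ne i}G_{ij}\omega_j\xi_j,\qquad\tilde g:=T^{-1}\sum_i\omega_i'\xi_ig_i^\circ\,\Phi_i .$$

Write $g_i:=g(X_i)$, $\tilde g_i:=\tilde g(X_i)$ and

$$Z:=\Big(V+\sum_ig_i^4+\|\tilde g\|_T^2\Big)^{1/2}.$$

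Below, $\|\cdot\|_p$ is the $L_p$ norm with respect to the labels.

**Lemma 3.** *For $p\ge2+\log n$ and $x\in S_0$,*

$$\|g(x)\|_p+\big\|\max_i|g_i|\big\|_p\le C\sqrt{\frac pm},\qquad\big\|\max_i|\tilde g_i|\big\|_p\le\frac{Cp}m,\qquad\|Z\|_p\le C\Big(\sqrt V+\frac p{\sqrt m}\Big).$$

*Proof.* We use two standard facts about independent centered variables $\xi_i$ bounded by $2$. The first is convex concentration [3, Theorem 6.10]: if $F$ is a seminorm on $\mathbb R^n$ bounded by $L$ times the Euclidean norm, then

$$\|F(\xi)\|_p\le\mathbb EF(\xi)+CL\sqrt p.\tag{12}$$

The second is decoupling [6, Theorem 3.1.1]. For vectors $a_{ij}$ in a Hilbert space and an independent copy $\xi'$ of $\xi$, the $L_p$ norm of $\sum_{i\ne j}a_{ij}\xi_i\xi_j$ is at most $C$ times that of $\sum_{i\ne j}a_{ij}\xi_i'\xi_j$.

By (11) and (12), $g(x)$ and $g_i^\circ$ have $L_p$ norms at most $C\sqrt{p/m}$. Taking a maximum over $i$ costs a factor $n^{1/p}\le e$. This proves the first bound, and the same bound for $g^*:=\max_i|g_i^\circ|$.

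Let $\tilde g':=T^{-1}\sum_i\omega_i'\xi_i'g_i^\circ\Phi_i$. Given $\xi$, the $L_p$ norm of $\tilde g'(x)$ is at most $Cg^*\sqrt{p/m}$. Decoupling now gives the second bound.

The seminorm $F(\xi):=(\sum_ig_i^4)^{1/4}$ satisfies $\mathbb EF^4\le CV$. By (11), it also satisfies

$$F(\xi)\le\max_i|g_i|^{1/2}\Big(\sum_ig_i^2\Big)^{1/4}\le Cm^{-1/4}|\xi|.$$

Thus (12) gives $\|F^2\|_p\le C(\sqrt V+p/\sqrt m)$.

Finally, given $\xi$, the quantity $\|\tilde g'\|_T$ is a seminorm of $\xi'$ with $L\le Cg^*$. Its mean is at most

$$C\Big(\sum_iG_{ii}(g_i^\circ)^2\Big)^{1/2}\le C(\sqrt V+F^2).$$

Apply (12) conditionally, take the $L_p$ norm in $\xi$, and decouple. ∎

Multiplied by $n$, the functional in (2) has gradient $\sum_iD_i(f(X_i))\Phi_i+\Lambda f$. Also, $\sum_i\bar D_i\Phi_i+\Lambda\bar f=0$. If $\max_i|g_i|\le1$, then by (10) the gradient at $\bar f+g$ equals

$$\sum_i\big(-\omega_i'\xi_ig_i+O(g_i^2)\big)\Phi_i=-T\tilde g+\sum_iO(G_{ii}+g_i^2)\Phi_i=\sum_iq_i\Phi_i-\Lambda\tilde g,$$

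where $|q_i|\le C(G_{ii}+g_i^2+|\tilde g_i|)$.

Let $\zeta:=\hat f_n-\bar f-g$. The gradient at $\hat f_n$ is zero. Take the inner product of the difference of the two gradients with $\zeta$ and use (8):

$$\kappa\sum_i\theta(\zeta(X_i))+\Lambda\|\zeta\|^2\le\sum_i|q_i\zeta(X_i)|+\Lambda\|\tilde g\|\,\|\zeta\|.$$

For $|q|\le\kappa/2$ and all $u$, we have $|qu|\le\frac\kappa2\theta(u)+\frac{q^2}{2\kappa}$. Consequently, when $1/m$, $\max_i|g_i|$ and $\max_i|\tilde g_i|$ are below a small constant,

$$\sum_i\theta(\zeta(X_i))+\Lambda\|\zeta\|^2\le CZ^2.\tag{13}$$

Take $p=\varepsilon m$ in Lemma 3, where $\varepsilon$ is a small constant. This is allowed when $K$ is large. By Markov's inequality, with probability at least $1-4e^{-\varepsilon m}$,

$$|g(x)|+\max_i|g_i|\le C\sqrt\varepsilon,\qquad\max_i|\tilde g_i|\le C\varepsilon,\qquad Z^2\le C(V+\varepsilon^2m).$$

On this event, (13) and Lemmas 1 and 2 give

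$$\theta(\zeta(x))\le C\big((m_n/m)^{2+\gamma/d}+\varepsilon^2\big).$$

Choose $\varepsilon$ small and then $K$ large. Together with (9) and the bound on $\mathbb P(E^c)$, this proves (6). (For the square loss $\zeta=0$, which is why that loss has no threshold $m_n$.)

We turn to (7). Where (6) applies it implies (7), after enlarging $K$, because $m_n$ is a power of $n$ and $\Delta\ge n^{-2}$. So we may assume that $m\le Cm_n$, and then $n\Delta\ge cm$.

Add an $(n+1)$-th observation, keeping $\Lambda$, $m$ and the cells unchanged. The preceding estimates apply to the new minimizer $f^+$, with $E$ now referring to the enlarged design. Let

$$I:=\{i:|f^+(X_i)-f_*(X_i)|\ge\tau/2\}.$$

On the event just considered, $|\zeta(X_i)|\ge\tau/4$ for $i\in I$, so $|I|\le CZ^2$ by (13). Lemma 3 with $p=2+\log(n+1)$ gives

$$\mathbb E\big(|I|\,1_E\big)\le C\Big(n\Delta+\frac{\log^2n}m+ne^{-\varepsilon m}\Big)\le Cn\Delta.$$

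Call $i$ good if $i\notin I$ and at least half of the indices in the cell of $X_i$ lie outside $I$. At most $3|I|$ indices are not good. Let $f^{(i)}$ be the minimizer with observation $i$ removed, and put $f:=f^{(i)}-f^+$. If $i$ is good, subtracting the two gradient equations and using (8) gives

$$\kappa\sum_{j\notin I,\,j\ne i}\theta(f(X_j))+\Lambda\|f\|^2\le D_i(f^+(X_i))f(X_i)\le C|f(X_i)|.$$

On $E$, Lemma 1 then yields $|f(X_i)|\wedge1\le C/m$, and so $|f^{(i)}(X_i)-f_*(X_i)|<\tau$. Since $f^{(n+1)}=\hat f_n$, exchangeability bounds the left hand side of (7) by

$$\frac{3\,\mathbb E(|I|\,1_E)}{n+1}+\mathbb P(E^c)\le C\Delta .$$

This completes the proof of Theorem 1.

**A block that misleads the classifier.** From now on $P=P_b$. Fix two functions $\chi,\psi$ on $[0,1]^d$, with a common Lipschitz constant $L_0\ge1$, such that:

- $0\le\chi\le1$, $\chi=0$ on the boundary, and $\chi=1$ on the *core* $[1/4,3/4]^d$;
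- $|\psi|\le1$, $\psi=0$ outside the core, $\int\psi=0$ and $\sigma^2:=\int\psi^2>0$.

A cell now means a cube. We transplant $\chi$, $\psi$ and the core to a cell by translation and dilation, and extend the functions by zero.

A *block* consists of $2M+1$ cells with disjoint interiors: $Q_0$ of side $a_0$, and $Q_j,Q_j'$ $(1\le j\le M)$ of side $a$. Denote the copies of $\chi$ on them by $\chi_0,\chi_j,\chi_j'$, and the copy of $\psi$ on $Q_j$ by $\psi_j$. For $\nu>0$, put

$$\varphi:=-\chi_0+\nu\sum_{j=1}^M(\chi_j-\chi_j'),\qquad k:=na^d,\qquad k_0:=na_0^d.$$

The idea is that fitting the useless function $\psi_j$ biases the fitted level on $Q_j$ by about $1/k$. The function $\varphi$ collects these biases and transfers them to $Q_0$.

**Lemma 4.** *There are $\varepsilon\in(0,1/4)$ and $K_0$, depending only on $\ell,b,d$, with the following property. Suppose that*

$$k\wedge k_0\ge K_0\log n,\qquad\nu k\le\varepsilon,\qquad k_0\le\varepsilon\nu M.$$

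*Then, with probability at least $3/4$, the following holds for all $\beta$ with $|\beta-b|\le\varepsilon$, all functions $h$ with $|h|\le\varepsilon/k$ on the block, and all $t\in(0,\varepsilon k]$, $t_0\in(0,\varepsilon k_0]$. The minimizer over $(u,\alpha_1,\dots,\alpha_M)$ of*

$$\sum_i\ell(Y_if(X_i))+\frac{t_0}2u^2+\frac t2\sum_j\alpha_j^2,\qquad f:=\beta+h+u\varphi+\sum_j\alpha_j\psi_j,\tag{14}$$

*has $u\ge b+1$. In particular, $f<0$ on the core of $Q_0$.*

*Proof.* Fix $u=b+1$ and let the $\alpha_j$ be optimal for this $u$. By convexity, it suffices to show that the $u$-derivative of (14) is negative at this point. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, and $K_0$ is chosen after $\varepsilon$. Put

$$N_j:=k^{-1/2}\sum_i\psi_j(X_i),\qquad W_j:=k^{-1/2}\sum_i\xi_i\psi_j(X_i),\qquad F_j:=1+|N_j|+|W_j|,$$

and let $\tilde\chi:=M^{-1}\sum_j(\chi_j-\chi_j')$. With probability at least $3/4$, the following three statements hold.

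(i) The number of observations in each cell is within a factor $1\pm\varepsilon$ of its mean. For each $j$, the quantities $\sqrt kN_j$, $\sqrt kW_j$, $\sum_i\psi_j^2(X_i)-k\sigma^2$ and $\sum_i\xi_i\psi_j^2(X_i)$ are at most $\varepsilon^2k$ in absolute value.

(ii) The averages over $j$ of $N_j^2$, $W_j^2$ and $N_jW_j$ are within $O(\varepsilon)$ of $\sigma^2$, $(1-\eta^2)\sigma^2$ and $0$, respectively.

(iii) The sums $\sum_i\tilde\chi(X_i)$ and $\sum_i\xi_i\tilde\chi(X_i)$ are at most $\varepsilon$ in absolute value.

Statement (i) follows from Bernstein's inequality and $M\le n$. For (ii), condition on which cell each observation falls in, with counts as in (i). The pairs $(N_j,W_j)$ are then independent, have bounded fourth moments, and have the stated second moments up to $O(\varepsilon)$. Chebyshev's inequality applies because $M\ge kk_0/\varepsilon^2$. The sums in (iii) are centered, with variance at most $2k/M\le2\varepsilon^2/k_0$.

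The rest of the argument is deterministic. Evaluate $\omega,\omega',\Psi',\Psi''$ at $b$, and put $w:=\omega\Psi'>0$ and $w_2:=2\omega'\Psi'+\omega\Psi''$. By (3), $D_i(\beta)=\omega(\beta)(\Psi(\beta)-\Psi(b)-\xi_i)$. Therefore, with $\psi_j$ evaluated at $X_i$,

$$\begin{aligned}
\sum_iD_i(\beta)\psi_j&=\sqrt k\,\big(-\omega W_j+O(\varepsilon F_j)\big),\\
\sum_iD_i'(\beta)\psi_j&=\sqrt k\,\big(wN_j-\omega'W_j+O(\varepsilon F_j)\big),\\
\sum_iD_i'(\beta)\psi_j^2&=k\big(\sigma^2w+O(\varepsilon)\big),\\
\sum_iD_i''(\beta)\psi_j^2&=k\big(\sigma^2w_2+O(\varepsilon)\big).
\end{aligned}$$

On $Q_j\cup Q_j'$ we have $f=\beta+\alpha_j\psi_j+O(\varepsilon/k)$. As long as $|\alpha_j|\le1$, dropping the last term changes each sum over these cells by $O(\varepsilon)$. Hence, for $|\alpha|\le\varepsilon$, the $\alpha_j$-derivative of (14) at $\alpha_j=\alpha$ is

$$\sqrt k\big(-\omega W_j+O(\varepsilon F_j)\big)+k\alpha\big(\sigma^2w+O(\varepsilon)\big).$$

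This derivative is increasing in $\alpha$, and by (i) it changes sign on $[-\varepsilon,\varepsilon]$. So $|\alpha_j|\le\varepsilon$ and

$$\sqrt k\,\alpha_j=\frac{\omega W_j}{\sigma^2w}+O(\varepsilon F_j).$$

Now apply Taylor's formula of order two. Its remainder is $O(k|\alpha_j|^3)=O(\varepsilon F_j^2)$, so

$$\begin{aligned}
\sum_i\big[D_i(\beta+\alpha_j\psi_j)-D_i(\beta)\big]
&=\frac{\omega W_j(wN_j-\omega'W_j)}{\sigma^2w}+\frac{\omega^2w_2W_j^2}{2\sigma^2w^2}+O(\varepsilon F_j^2)\\
&=\frac\omega{\sigma^2}N_jW_j+\frac{\omega\Psi''}{2\sigma^2\Psi'^2}W_j^2+O(\varepsilon F_j^2).
\end{aligned}$$

The cell $Q_0$ and the penalty contribute $O(k_0)=O(\varepsilon\nu M)$ to the $u$-derivative. Since $\chi_j=1$ on the support of $\psi_j$, this derivative, divided by $\nu M$, equals

$$\frac1M\sum_j\sum_i\big[D_i(\beta+\alpha_j\psi_j)-D_i(\beta)\big]+\sum_iD_i(\beta)\tilde\chi(X_i)+O(\varepsilon).$$

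By (ii) and (iii), the last expression is

$$\frac{(1-\eta^2)\,\omega\,\Psi''}{2\Psi'^2}+O(\varepsilon).$$

It is negative for small $\varepsilon$, because $\Psi''(b)<0$. ∎

**Construction of the spaces.** Given a countable family of *features* $\varphi_j$, let $\mathcal H$ consist of the functions $\sum_jz_j\varphi_j$ with $z\in\ell_2$. The norm of a function is the smallest $\ell_2$ norm of its coefficients. Then (2) is a minimization over $z$. We use three kinds of features.

- The constant $1/2$. It ensures that $\|f_*\|\le2b$.
- Functions $h_1,h_2,\dots$ which, together with the constants, span a dense subspace of $C(S)$. They are scaled so that the supremum norm and the Lipschitz constant of $h_q$ are at most $2^{-q-1}$.
- *Cell features*, attached to a family of cells with disjoint interiors. They vanish outside these interiors and have supremum norm and Lipschitz constant at most $1/4$. At most two of them are nonzero on any one cell.

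Then $\sum_j\varphi_j(x)^2\le1$. Splitting the segment from $x$ to $y$ at the cell boundaries also gives $\sum_j(\varphi_j(x)-\varphi_j(y))^2\le|x-y|^2$. So (1) holds, and $\mathcal H$ is dense in $C(S)$.

In verifying (4) we may assume $\rho\le\rho_0$, since the condition weakens as $\rho$ grows. It is enough to check that

$$\#\{\text{cell features with supremum norm}>t\}\le Ct^{-2\rho/(2-\rho)},\qquad0<t\le1.\tag{15}$$

Indeed, remove the constant, $h_1,\dots,h_J$ and the $J$ largest cell features. By (15), the squares of the remaining features sum to at most $CJ^{1-2/\rho}$ at every point. For any $Q$, the eigenvalues $\mu_j$ of the matrix $(\int\varphi_i\varphi_j\,dQ)$ therefore satisfy $\sum_{j>2J+1}\mu_j\le CJ^{1-2/\rho}$, and so $\mu_j\le Cj^{-2/\rho}$. Thus $B_{\mathcal H}$ is an ellipsoid in $L_2(Q)$ with semiaxes at most $Cj^{-1/\rho}$. Such an ellipsoid has $t$-entropy at most $C't^{-\rho}$, where $C'$ depends only on $C$ and $\rho$ (see [5]).

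Write $\hat\beta$ and $\hat h$ for the contributions to $\hat f_n$ of the constant and of the $h_q$. Comparison with $f=0$ in (2) gives $\lambda\|\hat f_n\|^2\le\ell(0)$, so

$$|\hat h(x)|^2\le\frac{\ell(0)}\lambda\sum_qh_q(x)^2.\tag{16}$$

We now build a block adapted to a pair $(n,\lambda)$, with $\lambda\le1\le m$, inside a given cube $R$ of volume $v$. Take $\varepsilon$ from Lemma 4, and then, in this order, a large $C_1$, a small $c_2$ and a large $C_3$. Assume that

$$v\,(m_n/m)^{2+\gamma/d}\ge C_3,\qquad\text{that is,}\qquad vn\Delta\ge C_3m.\tag{17}$$

Set

$$(a,L):=\begin{cases}(C_1r,\ r^{-\gamma})&\text{if }\rho<1\text{ or }\rho=\rho_0,\\(C_1\lambda^{\rho/(2d)},\ \lambda^{-\rho/2})&\text{if }1<\rho<\rho_0.\end{cases}$$

In both cases $a\ge C_1r$, $La^d\le C_1^d$ and $L/k=C_1^{-d}n\Delta$. Let

$$M:=\lfloor c_2vL\rfloor,\qquad\nu:=\frac\varepsilon{2k},\qquad k_0=na_0^d:=\frac{\varepsilon\nu M}2 .$$

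By (17), $vL\ge C_3$, so $M\asymp vL$. It follows that $a_0^d\asymp v\Delta$ and, by (17) again, that $a_0\ge C_1r$.

Take three subcubes of $R$ with disjoint interiors, each with one third of its side. Since $a_0^d\le Ma^d\le c_2C_1^dv$, the cells $Q_j,Q_j'$ fit into the first subcube and $Q_0$ fits into the second. The third is left empty.

The cell features of the block are $s_0\varphi$ and $s\psi_1,\dots,s\psi_M$, where

$$s^2:=\frac{2\lambda}{\varepsilon a^d},\qquad s_0^2:=\frac{2\lambda}{\varepsilon a_0^d}.$$

For large $C_1$, both $s$ and $s_0$ are at most $C_1r/(4L_0)$. All cells have side at least $C_1r$, so these features obey the required bounds. In both cases of the definition of $(a,L)$,

$$L\le Cs^{-2\rho/(2-\rho)}.\tag{18}$$

With these features, the penalty in (2) takes the form (14) with $t=\varepsilon k$ and $t_0=\varepsilon k_0$. The conditions of Lemma 4 on $\nu,M,t,t_0$ hold. They continue to hold if $n$ is increased, or $\lambda$ decreased, by a factor of at most $2$.

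**Lemma 5.** *Suppose that this block provides the only cell features on $R$. Let the sample size and the regularization parameter be within the factors just described, and let (5) hold with $K$ large. If $|\hat h|\le\varepsilon/(2n)$ on $R$ and $vm^2$ is large enough, then $\mathcal E_n(\lambda)\ge cv\Delta$.*

*Proof.* On the empty subcube, $\hat f_n=\hat\beta+\hat h$. Inequality (7) with $\gamma=d$ and $\tau=\varepsilon/2$ gives

$$\mathbb P\{|\hat\beta-b|>\varepsilon\}\le C/(vm^2)\le1/4.$$

The coefficients of the block minimize (14) with $\beta=\hat\beta$ and $h=\hat h$. Lemma 4 is uniform in $\beta$ and $h$. So, with probability at least $1/2$, the whole core of $Q_0$ is misclassified. In that case the excess risk is at least $\Psi(b)2^{-d}a_0^d\asymp v\Delta$. ∎

**Proof of Theorem 2.** If $m\le m_n/K$, then (17) holds with $R=S$. Use this single block, and scale down the $h_q$ until (16) gives $|\hat h|\le\varepsilon/(2n)$. Condition (15) follows from (18), and Lemma 5 gives the second assertion.

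For the first assertion, take one cell $Q$ of side $a=C_4r\le1/2$, with $C_4$ large. Use the single cell feature $a\chi_Q/(4L_0)$, where $\chi_Q$ is the copy of $\chi$ on $Q$, and scale the $h_q$ so that $|\hat h|\le1/2$. Write $\hat f_n=\hat\beta+\hat h+u\chi_Q$ and $k=na^d=C_4^dm$. The equation for $u$ is

$$32L_0^2\,C_4^{-d-2}\,k\,u=-\sum_iD_i(\hat f_n(X_i))\chi_Q(X_i).\tag{19}$$

With probability at least $e^{-2k}$, no observation in $Q$ has label $+1$. Given this, the observations are still i.i.d. By Chernoff's bound, with conditional probability at least $1/2$ there are at least $ck$ observations in the core of $Q$ and at least $cn$ negative labels outside $Q$. Here $c$ does not depend on $C_4$.

On this event, the empirical loss is at least $c\,\ell(-\hat\beta+1/2)$ and at most $\ell(0)$. Hence $\hat\beta\le C$, again independently of $C_4$. All terms of the sum in (19) are nonnegative. If $\hat\beta+u\ge-1$, each term from the core is at least $|\ell'(2)|$, and then $u\le-cC_4^{d+2}$. For large $C_4$ this contradicts $\hat\beta+u\ge-1$.

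Thus $\hat f_n<0$ on the core, and

$$\mathcal E_n(\lambda)\ge\Psi(b)\,2^{-d-1}a^de^{-2k}\ge e^{-Cm},$$

since $a^d\ge1/n$ and $m\ge\log n$. ∎

**Proof of Theorem 3.** For integers $i\ge1$ and $1\le l\le2i$, take a cube $R_{i,l}$ of side $i^{-3}/4$. The sides sum to less than $1$. The cubes can therefore be lined up along an edge of $S$, with disjoint interiors, so that they accumulate only at the origin. In $R_{i,l}$ place the block adapted to $(n,\lambda)=(2^l,2^{-i})$, provided that this pair has $m\ge1$ and satisfies (17).

The numbers $L$ and $s$ depend only on $i$, and $s$ decreases geometrically in $i$. The blocks with index $i$ contain in total at most $2L$ features $s\psi_j$. They also contain at most $2i$ features $s_0\varphi$, each bounded by $C2^{-i/(d+2)}$. Hence (18) implies (15).

Choose each $h_q$ to vanish near the origin, which is compatible with density. Each $h_q$ is then nonzero on only finitely many of the cubes. So we can scale these functions to have $\sum_qh_q^2\le4^{-i^2}$ on $R_{i,l}$. This defines one admissible space.

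Now let $n$ be large and let $\lambda$ be in the range of the theorem. Choose $l,i$ with $2^l\le n<2^{l+1}$ and $2^{-i-1}<\lambda\le2^{-i}$. Since $n^{-3}\le\lambda\le n^{-2/3}$, we have $i\asymp\log n$ and $l\le2i$. The volume of $R_{i,l}$ is $v\asymp(\log n)^{-3d}$.

Both $v(m_n/m)^2$ and $vm^2$ tend to infinity. In particular, (17) holds and the block is present. By (16), $|\hat h|\le C2^{-i^2}n^{3/2}\le\varepsilon/(2n)$ on $R_{i,l}$. Lemma 5 gives $\mathcal E_n(\lambda)\ge cv\Delta$, as claimed. ∎
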